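# The Conditional Variance Estimator Attains Shannon's Distortion–Rate Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional variance estimator (CVE) of Fertl and Bura minimizes an average of within-slice variances of the response. We determine the minimum of this criterion when the number of predictors $p$ is $o(n)$. We assume a fixed reduced dimension $k$, sub-Gaussian predictors, bounded response moments, smooth densities, and a squared slice width $h\to0$ with $nh^{k/2}$ growing polynomially. For positive definite kernels, the minimum is asymptotically equal to the smallest value of Shannon's conditional distortion–rate function at the rate $R_n=kp\log(1/h)/(2n)$. With normal additive errors of variance $\eta^2$, it is $\eta^2h^{kp/n}$. Thus the criterion stops converging uniformly once $p$ is of order $n/\log(1/h)$. Nevertheless, for these kernels its global minimizer is consistent in well-separated additive error models for every $p=o(n)$, which is the largest possible range. When $R_n\to\infty$, the minimizer asymptotically maximizes mutual information, so its target is the central subspace instead of the mean subspace. For kernels that are not positive definite, we determine the minimum up to a constant factor.

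## 1 Introduction

Let $Y$ be a real response and $X\in\mathbb R^p$ a vector of predictors. The additive error model of sufficient dimension reduction is
$$Y=g(B^TX)+\epsilon. \tag{1}$$
Here $\epsilon$ is independent of $X$ with mean zero and variance $\eta^2$, the link $g$ is unknown, and $B$ belongs to $\mathcal S(p,k)=\{U\in\mathbb R^{p\times k}:U^TU=I_k\}$, with $k<p$.

Fertl and Bura [6] estimate $\operatorname{span}\{B\}$ by minimizing a kernel estimate $L_n(U)$ of
$$L(U)=\mathbb E\operatorname{Var}(Y\mid U^TX).$$
They index both functions by a basis of $\operatorname{span}\{U\}^\perp$, which is equivalent. For fixed $p$ they prove that $L_n\to L$ uniformly, and deduce consistency. In [7] they extend consistency for the mean subspace to heteroscedastic errors, and they recover the central subspace with an ensemble of transformed responses. An advantage claimed in [6] is that the estimator can be computed when $p$ is comparable to $n$ or larger. This raises the question of what it estimates as $p$ grows.

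For sliced inverse regression, consistency holds exactly when $p/n\to0$, under conditions that include the linearity condition [11]. The projections that can be extracted from Gaussian data are studied in [5, 2, 13]. Closest to our work, Montanari and Zhou [13] take $p$ proportional to $n$ and give an outer bound in terms of Wasserstein and Kullback–Leibler distances, together with a second moment inner bound. In general these match only up to constant or logarithmic factors. When $p=o(n)$, the empirical law of every projection is close to its population law in the weak sense. However, $L_n$ examines the projected data at the vanishing scale $\sqrt h$, where this closeness can fail.

We show that at this scale CVE acts as an optimal lossy compressor. There are about $h^{-kp/2}=e^{nR_n}$ distinguishable choices of $U$, and they serve as a codebook for the responses. For positive definite kernels we prove a lower bound on $L_n$ and construct reductions that attain it, with matching constants. These bounds describe the estimator in the range where $L_n$ no longer estimates $L$.

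## 2 Motivation

The dimension $k$ is fixed, while $p$ and the law of $(Y,X)$ may depend on $n$. Constants $c,C>0$ depend on neither $n$ nor $U$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $P_U=UU^T$, and $Z=U^TX$. Entropy and mutual information are denoted by $H$ and $I$, with natural logarithms. Model (1) is assumed only where stated.

**(A.1)** $\mathbb E\exp\{(v^TX)^2/C\}\le2$ for all unit vectors $v$, and each moment of $Y$ is bounded in $n$.

**(A.2)** For all $U\in\mathcal S(p,k)$, the density of $Z$ and the density $f_U$ of $(Z,Y)$ exist and are $C$-Lipschitz.

**(A.3)** For all unit $v\in\mathbb R^p$, we have $|\mathbb E\,\partial_v\varphi(X,Y)|\le C\{\mathbb E|\varphi(X,Y)|^2\}^{1/2}$ whenever $\varphi$ is smooth and $\varphi,\nabla\varphi$ grow at most polynomially.

**Remark.** Assumption (A.3) bounds the Fisher information for shifts of $X$. No linearity condition is imposed. For example, let $X=\Sigma^{1/2}S$, where the eigenvalues of $\Sigma$ lie in $[c,C]$. Let the coordinates of $S$ be i.i.d. and centred, with a fixed density that is normal, or infinitely differentiable with compact support. Then (A.1)–(A.3) hold in model (1) if $g$ is a fixed $C^1$ function with bounded gradient and $\epsilon$ is normal or logistic. The error may also be multiplied by a fixed $C^1$ function of finitely many orthonormal indices, with bounded gradient and values in $[c,C]$. The Appendix gives the verification.

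**Definition.** The conditional distortion–rate function [16, 9] and the conditional entropy power are
$$D(U,R)=\inf\{\mathbb E(Y-\hat Y)^2:\ I(Y;\hat Y\mid Z)\le R\},\qquad N(U)=\frac{e^{2H(Y\mid Z)}}{2\pi e}.$$
The infimum is over conditional laws of $\hat Y$ given $(Z,Y)$. We write $D_\epsilon(R)$ for the unconditional distortion–rate function of $\epsilon$.

Since $D(U,0)=L(U)$, the criterion of [6] is the case of zero rate. Part (a) below collects classical facts [1] in the uniform form we need. Part (b) shows that $B$ is identified at every rate, with a relative margin independent of the rate.

**Theorem 1.** *Assume (A.1) and (A.2).*

*(a) The function $D(U,\cdot)$ is convex and nonincreasing, $c\le N(U)\le L(U)\le C$, and*
$$N(U)e^{-2R}\le D(U,R)\le L(U)e^{-2R}.$$
*Uniformly in $U$ and $n$, $D(U,R)-L(U)\to0$ as $R\to0$, and $e^{2R}D(U,R)/N(U)\to1$ as $R\to\infty$.*

*(b) In model (1), $\min_UD(U,R)=D(B,R)=D_\epsilon(R)$. For each $\zeta>0$ there is $c_\zeta>0$ such that*
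$$L(U)\ge\eta^2+\zeta\quad\Longrightarrow\quad D(U,R)\ge(1+c_\zeta)D_\epsilon(R)\quad\text{for all }R\ge0.$$

*Proof.* We use two inequalities. First,
$$D(U,R+t)\le e^{-2t}D(U,R), \tag{2}$$
and likewise for $D_\epsilon$. Indeed, given $\hat Y$ with mean squared error $d$, reveal $Y-\hat Y$ plus independent normal noise of variance $d/(e^{2t}-1)$. This adds at most $t$ to the information, and linear prediction reduces the error to $de^{-2t}$.

Second, if $S,T$ have bounded fourth moments and $\mathbb E(S\mid Z)=0$, then
$$|\mathbb E ST|\le C\,I(S;T\mid Z)^{1/2}. \tag{3}$$
To see this, compare the law of $(Z,S,T)$ with its conditionally independent version. Apply Cauchy–Schwarz, and bound squared Hellinger distance by Kullback–Leibler divergence.

(a) Mutual information is convex in the conditional law of $\hat Y$, so $D$ is convex. The upper bound is (2). The lower bound follows from $H(Y\mid Z,\hat Y)\le\frac12\log\{2\pi e\,\mathbb E(Y-\hat Y)^2\}$. Lipschitz densities are bounded and $H(Z)\le C$, so $N\ge c$.

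We may always replace $\hat Y$ by $\mathbb E(Y\mid Z,\hat Y)$. Then (3), with $S=Y-\mathbb E(Y\mid Z)$ and $T=\hat Y$, gives $D\ge L-C\sqrt R$. For large $R$, take $\hat Y=Y+\sigma\xi$ with $\xi$ independent standard normal. Lemma 7 in the Appendix gives $I(Y;\hat Y\mid Z)\le\frac12\log(N/\sigma^2)+o(1)$ uniformly as $\sigma\to0$, which proves the last assertion.

(b) Encoding only $\epsilon$ gives $D(B,R)\le D_\epsilon(R)$. For any $U$, put $S=g(B^TX)-\mathbb E(Y\mid Z)$, so that $\mathbb ES^2=L(U)-\eta^2$. Let $\hat Y=\mathbb E(Y\mid Z,\hat Y)$ be feasible and conditionally independent of $(X,\epsilon)$ given $(Z,Y)$. With $t=I(S;\hat Y\mid Z)$, the chain rule gives
$$R\ge t+I(\epsilon;\hat Y,Z,S).$$
Let $e=Y-\hat Y$. Then $e-\mathbb E(e\mid Z,S)$ equals $\epsilon$ minus a function of $(\hat Y,Z,S)$. By (2) and (3),
$$\mathbb Ee^2\ge D_\epsilon(R-t)+\mathbb E\{\mathbb E(e\mid Z,S)^2\}\ge \exp(2t)D_\epsilon(R)+c\,(\mathbb ES^2-C\sqrt t)_+^2 .$$
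This proves the first claim. If $\mathbb ES^2\ge\zeta$, either $t$ or the last term is bounded away from zero. Since $D_\epsilon\le C$, the second claim follows. ∎

## 3 Estimation in growing dimension

Let $(Y_i,X_i)$, $i\le n$, be independent copies of $(Y,X)$, and put $Z_i=U^TX_i$. The criterion of [6] is
$$L_n(U)=\frac1n\sum_{i,j}w_{ij}(Y_j-\bar y_i)^2,\qquad \bar y_i=\sum_jw_{ij}Y_j,\qquad w_{ij}=\frac{K(\|Z_i-Z_j\|^2/h)}{\sum_lK(\|Z_i-Z_l\|^2/h)}.$$
The estimator $\hat B$ is any global minimizer of $L_n$ over $\mathcal S(p,k)$.

**(H)** The bandwidth $h=h_n$ is deterministic, $h\to0$, and $h^{k/2}\ge n^{-\gamma}$ for some $\gamma<1$ and all large $n$.

**(K.1)** $K\ge0$ is continuous and nonincreasing. The function $\kappa(r)=K(\|r\|^2)$ is normalized to be a density on $\mathbb R^k$, and it has a finite fourth moment.

**(K.2)** The function $\kappa$ is positive definite.

Assumption (H) follows from the bandwidth conditions in the consistency theorem of [6]. The three admissible kernels listed there satisfy (K.1). Among them, $K(z)\propto e^{-z}$ also satisfies (K.2). Put
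$$R_n=\frac{kp}{2n}\log\frac1h,\qquad \delta_n=\frac pn+\frac1{\log(1/h)},\qquad \chi=\begin{cases}0&\text{under (K.2)},\\ k\log2&\text{otherwise}.\end{cases}$$

### 3.1 The limit of the objective function

**Theorem 2.** *Assume (A.1)–(A.3), (H), (K.1) and $p/n\to0$.*

*(a) Uniformly in $U$,*
$$L_n(U)\ge(1-o_P(1))\,D(U,R_n+\chi).$$

*(b) For every deterministic sequence $U_n\in\mathcal S(p,k)$,*
$$\min_{\|U-U_n\|\le2\delta_n}L_n(U)\le(1+o_P(1))\,D(U_n,R_n).$$

The errors are relative, which matters because both sides vanish when $R_n\to\infty$.

Part (a) does not follow directly from the converse of the source coding theorem. Observation $j$ enters $L_n$ with total weight $\sum_iw_{ij}$, and the choice of $U$ can make this weight small for observations with large residuals. Lemmas 11 and 12 show that under (K.2) this reweighting never gains more than it costs in rate.

**Corollary 3.** *Under the assumptions of Theorem 2, $\min_UL_n(U)$ is of exact order $h^{kp/n}$ in probability. Moreover, $\sup_U|L_n(U)-L(U)|\to0$ in probability if and only if $R_n\to0$. If (K.2) also holds, then*
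$$\frac{\min_UL_n(U)}{\inf_UD(U,R_n)}\to1,\qquad \frac{D(\hat B,R_n)}{\inf_UD(U,R_n)}\to1\qquad\text{in probability}. \tag{4}$$
*In particular, under (K.2) and model (1) with normal errors,*
$$\min_UL_n(U)=(1+o_P(1))\,\eta^2h^{kp/n}.$$

*Proof.* Apply Theorem 2(a) at $\hat B$, and Theorem 2(b) at near minimizers of $D(\cdot,R_n)$. This gives (4) when $\chi=0$. By Theorem 1(a), it gives the order $e^{-2R_n}=h^{kp/n}$ in general.

Uniform convergence for $R_n\to0$ is Lemma 9. Otherwise it fails along a subsequence, because $\min L_n\le(1+o_P(1))e^{-2R_n}\inf L$ and $\inf L\ge c$. For normal errors, $N(B)=L(B)=\eta^2$, and Theorem 1 gives the last formula. ∎

### 3.2 The conditional variance estimator

The bandwidth used in [6] is of order $n^{-2/(4+k)}$. At that order, uniform convergence fails once $p$ is of order $n/\log n$. Consistency persists beyond this point.

**Theorem 4.** *Assume model (1), (A.1)–(A.3), (H), (K.1), (K.2) and $p/n\to0$. Then $L(\hat B)-\eta^2\to0$ in probability. Suppose also that the model is well separated, meaning that for each $t>0$,*
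$$\liminf_n\ \inf\{L(U)-\eta^2:\|P_U-P_B\|\ge t\}>0 .$$
*Then $\|P_{\hat B}-P_B\|\to0$ in probability.*

*Proof.* Combine the second limit in (4) with Theorem 1(b). ∎

**Remark.** The condition $p/n\to0$ cannot be weakened for any estimator, by the standard Fano argument. Take standard normal predictors, normal errors and a Lipschitz link. A ball of small radius $t$ in $\mathcal S(p,k)$ contains $2^{k(p-k)}$ matrices whose projections are $ct$ apart. Their sample laws are within divergence $Cnt^2$ of one another. If $p\ge cn$ along a subsequence, a small fixed $t$ rules out consistency uniformly in $B$.

Outside model (1), the target of the estimator can change. Write $J(U)=I(Y;U^TX)$.

**Theorem 5.** *Under the assumptions of Theorem 2, if $R_n\to\infty$, then*
$$J(\hat B)\ge\sup_UJ(U)-\chi-o_P(1).$$

*Proof.* Theorems 1(a) and 2 give $N(\hat B)\le(1+o_P(1))e^{2\chi}\inf_UN(U)$. Now take logarithms. ∎

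Maximizing mutual information is a known way to identify the central subspace [19]. Under (K.2), CVE does this asymptotically, although it computes only variances.

## 4 Two examples

### 4.1 Irrelevant predictors make CVE exhaustive

**Corollary 6.** *Let $(Y,X_0)$ have a fixed law with a central subspace of dimension $k$. Form $X$ by appending independent standard normal variables to $X_0$. Let $B$ be an orthonormal basis of the central subspace, padded with zeros. Assume (A.1)–(A.3) for $(Y,X)$, together with (H), (K.1) and (K.2). If $n/\log(1/h)\ll p\ll n$, then $\|P_{\hat B}-P_B\|\to0$ in probability.*

*Proof.* The value $J(U)$ depends only on the block $U_1$ of $U$ that multiplies $X_0$. For large $n$, this block ranges over a fixed compact set, on which $J$ is continuous by Lemma 7. By Theorem 5, it suffices to identify the maximizers.

At a maximizer, both $Z$ and $T=U_1^TX_0$ are sufficient reductions, so $U_1$ spans the central subspace. After rotating the columns of $U$, write $T=(T',T'')$ and $Z=(T',T''+G)$, where $G$ is an independent nondegenerate normal vector. The conditional laws of $Y$ given $T$ and given $Z$ agree almost surely. Given $T$, the law of $T''+G$ is equivalent to Lebesgue measure. Fubini's theorem therefore shows that $T'$ is sufficient. Hence $T''$ is empty, $U_1^TU_1=I_k$, and $P_U=P_B$. ∎

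For instance, take $k=1$, $X\sim N(0,I_p)$ and $Y=\{1+\Phi(X^{(1)})\}\epsilon$. Here $X^{(j)}$ is the $j$th coordinate, $\Phi$ is the standard normal distribution function, and $\epsilon$ is independent standard normal. The function $L$ is constant, yet in the range of Corollary 6 CVE recovers the first coordinate axis.

### 4.2 Independence of the error is needed in Theorem 4

With the same $k$, $X$ and $\epsilon$, let
$$Y=X^{(1)}+e^{M\Phi(X^{(2)})}\epsilon,\qquad M>0 .$$
The mean subspace is the first coordinate axis. For a unit vector $u$,
$$J(u)\le I(X^{(2)};u^TX)+I(Y;X^{(1)}\mid X^{(2)})\le-\tfrac12\log(1-u_2^2)+\tfrac12\log2 .$$
Assume (H), (K.1) and $n/\log(1/h)\ll p\ll n$. Theorem 5 shows that the second coordinate of $\hat B$ satisfies
$$1-\hat B_2^2\le8\exp\{-2I(Y;X^{(2)})\}+o_P(1).$$
As $M\to\infty$, $M^{-1}\log|Y|\to\Phi(X^{(2)})$ in probability. Lower semicontinuity of mutual information then gives $I(Y;X^{(2)})\to\infty$. For a large fixed $M$, the estimator is therefore nearly orthogonal to the mean subspace, for every kernel satisfying (K.1).

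## 5 Discussion

The two main results of [6] extend to different ranges under our assumptions. Uniform convergence requires $p\log(1/h)=o(n)$. With a positive definite kernel, consistency in well-separated additive error models requires only $p=o(n)$. Throughout this range, the distortion–rate function describes the estimator.

Two questions remain open. First, the default kernel of [6], $K(z)\propto\exp(-z^2/2)$, does not satisfy (K.2). For it, we determine neither the exact constant in the minimum nor whether Theorem 4 holds when $R_n\not\to0$. Second, our results concern the global minimizer, which is how CVE is defined. The construction in Theorem 2(b) searches exponentially many reductions, and we do not know whether a local algorithm can reach comparable values.

## 6 Appendix

*Justification of the Remark in Section 2.* For each $m$, the characteristic function of a coordinate of $S$ is bounded in modulus by $(1+c_mt^2)^{-m}$. Multiplying these bounds gives $|\mathbb Ee^{it^TX}|\le(1+c_m'\|t\|^2)^{-m}$. Thus each marginal density $f$ of fixed dimension has uniformly bounded derivatives of every order.

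Sub-Gaussian tails then give $f(x)\le Ce^{-c\|x\|^2}$. Nonnegativity and the bounded Hessian give $\|\nabla f\|^2\le Cf$. The conditional density of $Y$ depends on finitely many indices, and it is bounded with bounded gradient. Integrating it against the marginal on the span of $U$ and these indices proves (A.2).

The coordinates of $S$ have independent centred scores of finite variance, and the conditional score of $Y$ has bounded variance. Integration by parts gives (A.3). Assumption (A.1) is immediate. ∎

We write $W_1$ for the Wasserstein distance of order one.

**Lemma 7.** *Fix $d$ and $C$. For each $\zeta>0$ there is $t>0$ with the following property. If $f$ is a $C$-Lipschitz density on $\mathbb R^d$ with second moment at most $C$, and $f'$ is a density with $W_1(f,f')\le t$, then $H(f')\le H(f)+\zeta$.*

*Proof.* The function $\varphi(x)=\log(f(x)+\tau)-(\|x\|-r)_+$ is $(1+C/\tau)$-Lipschitz. Gibbs' inequality gives
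$$H(f')\le-\int f'\varphi+\log\int e^\varphi\le H(f)+C/r+(1+C/\tau)t+C'\tau(1+r)^d .$$
Choose $r$, then $\tau$, then $t$. ∎

From now on, the assumptions of Theorem 2 hold. Write $b=\sqrt h$ and $\delta=\delta_n$. Then
$$\delta\to0,\qquad\delta=b^{o(1)},\qquad e^{-R_n}=b^{o(1)},\qquad p\log(1/\delta)=o(n).$$
All $o(1)$ terms are uniform in $U$. By (A.1) and the standard bound for sub-Gaussian sample second moments [18, Chapter 4], the event
$$\mathcal E=\Big\{\big\|n^{-1}\textstyle\sum_iX_iX_i^T\big\|_{\rm op}\le C,\quad n^{-1}\sum_iY_i^4\le C\Big\}$$
has probability tending to one.

We also use McDiarmid's inequality [10]. If changing one of $n$ independent observations changes a statistic $S$ by at most $a/n$, then $\mathbb P(|S-\mathbb ES|\ge t)\le2e^{-2nt^2/a^2}$.

### 6.1 The slice weights

For a law $\mu$ of $(Z,Y)$, the slice at $z$ is the probability law proportional to $\kappa((z-z')/b)\mu(dz',dy)$. Let $\mathcal L(\mu)$ be the variance of the response in this slice, averaged over $z\sim\mu_Z$. Thus $L_n(U)$ is $\mathcal L$ evaluated at the empirical law.

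For $\varphi\ge0$, let $\|\varphi\|_*$ be the sum of its suprema over the unit lattice cubes. Put
$$\varphi_t(r)=\sup_{\|r'-r\|\le2t}|\kappa(r')-\kappa(r)|,\qquad\omega(t)=\|\varphi_t\|_* .$$
By (K.1) and dominated convergence, $\omega(t)\to0=\omega(0)$ as $t\to0$. Part (a) below is the classical covering argument of [17, 4].

**Lemma 8.** *(a) For every $\mu$, $z'$ and $\varphi\ge0$,*
$$\int\frac{\varphi((z-z')/b)}{\int\kappa((z-x)/b)\mu_Z(dx)}\,\mu_Z(dz)\le C\|\varphi\|_* .$$
*In particular, $\sum_iw_{ij}\le C$ and $\sum_iw_{ij}\|Z_i-Z_j\|^4\le Cb^4$.*

*(b) For any coupling of $\mu,\mu'$ with $|Y|,|Y'|\le M$, and any $t\in[0,1]$,*
$$|\mathcal L(\mu)-\mathcal L(\mu')|\le CM^2\{\mathbb P(\|Z-Z'\|>tb)+\omega(t)\}+CM\,\mathbb E|Y-Y'|.$$

*(c) Fix $M$, and let $\mu_n$ be the empirical law of an i.i.d. sample from $\mu$. Then $\mathbb E|\mathcal L(\mu_n)-\mathcal L(\mu)|\to0$, uniformly over laws with $|Y|\le M$ and $\mathbb E\|Z\|^2\le C$.*

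*Proof.* (a) Partition $\mathbb R^k$ into cubes $Q$ of side $cb$. For small $c$, the denominator is at least $\kappa(0)\mu_Z(Q)/2$ on $Q$. Sum over the cubes.

(b) Let $(Z_1,Y_1,Z_1',Y_1')$ be an independent copy of the coupling, with expectation $\mathbb E_1$. Put $\kappa_1=\kappa((Z-Z_1)/b)$ and $\kappa_1'=\kappa((Z'-Z_1')/b)$. For $l=1,2$, the $l$th slice moments satisfy
$$m_l-m_l'=\frac{\mathbb E_1\{\kappa_1(Y_1^l-Y_1'^l)+(\kappa_1-\kappa_1')(Y_1'^l-m_l')\}}{\mathbb E_1\kappa_1}.$$
Suppose $\|Z-Z'\|\le tb$. If also $\|Z_1-Z_1'\|\le tb$, then $|\kappa_1-\kappa_1'|\le\varphi_t((Z-Z_1)/b)$. Otherwise it is at most $\kappa_1+(\kappa+\varphi_1)((Z-Z_1')/b)$. Integrate first over $Z$, using (a). When $\|Z-Z'\|>tb$, use that both variances lie in $[0,M^2]$.

(c) Use boxes of side $\delta b$ in $z$ and $\delta$ in $y$. Only $o(n)$ boxes meet $\{\|z\|\le1/\delta,\ |y|\le M\}$, and the others have total mass $O(\delta^2)$. The expected total variation distance between box frequencies and box probabilities therefore tends to zero. Couple within boxes and apply (b). ∎

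Write $L_n(U;y)$ for the criterion with response vector $y$. Its square root is a seminorm in $y$, and Lemma 8(a) gives
$$L_n(U;y)\le Cn^{-1}\textstyle\sum_jy_j^2. \tag{5}$$
Put $Y^{[M]}=Y1\{|Y|\le M\}$. By Lemma 8(b) with $t=0$, changing one observation changes $L_n(U;Y^{[M]})$ by at most $CM^2/n$.

**Lemma 9.** *If $R_n\to0$, then $\sup_U|L_n(U)-L(U)|\to0$ in probability.*

*Proof.* By (5) and (A.1), it suffices to treat $Y^{[M]}$ for fixed $M$. Let $\mu_U$ be the law of $(Z,Y^{[M]})$, and let $f$ be the density of $Z$.

The functions $f(z)\mathbb E\{(Y^{[M]})^l\mid Z=z\}$, $l=0,1,2$, are uniformly Lipschitz. Hence the slice moments converge uniformly on $\{f\ge\tau\}$. Also $\mathbb P(f(Z)<\tau)\le\sqrt\tau\int\sqrt f\le C\sqrt\tau$, by Cauchy–Schwarz and (A.1). Thus $\mathcal L(\mu_U)=\mathbb E\operatorname{Var}(Y^{[M]}\mid Z)+o(1)$.

For fixed $U$ and $\zeta>0$, Lemma 8(c) and McDiarmid's inequality give
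$$\mathbb P\{|L_n(U;Y^{[M]})-\mathcal L(\mu_U)|>\zeta\}\le2e^{-cn}$$
for large $n$. There is a $\delta^2b$-net of $\mathcal S(p,k)$ with at most
$$(C/(\delta^2b))^{kp}=e^{nR_n+o(n)} \tag{6}$$
points. Take a union bound over it. On $\mathcal E$, Lemma 8(b) with $t=\delta$ extends the conclusion to all $U$. ∎

### 6.2 The lower bound

Put $c_0=(1-\gamma)/(k+4)$ and $\Delta=n^{-c_0}$, so that $\Delta=o(e^{-R_n})$. Partition $\mathbb R^k$ into *cells* of side $\delta b$, and $\mathbb R$ into intervals of length $\Delta$. The next lemma is a small-scale analogue of the outer bound in [13].

**Lemma 10.** *With probability tending to one, for every $U$ there are points $\tilde Z_i$ with $\|\tilde Z_i-Z_i\|\le\sqrt k\,\delta b$ and the following property. If $(Z^\circ,Y^\circ)$ has the histogram density $f^\circ$ of the points $(\tilde Z_i,Y_i)$, then*
$$\mathbb E(Y^\circ)^4\le C,\qquad W_1(f^\circ,f_U)=o(1),\qquad H(f^\circ)\ge H(f_U)-R_n-o(1).$$

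*Proof.* First, the empirical law of $(Z_i,Y_i)$ is within $o_P(1)$ of $f_U$ in $W_1$, uniformly in $U$; compare [12]. Indeed, on $\mathcal E$, composing a 1-Lipschitz test function with the projection onto a ball of radius $r$ changes either mean by at most $C/r$. The resulting functions, normalized to vanish at zero, are totally bounded in the supremum norm. Hoeffding's inequality gives an exponential bound in $n$ for each $U$. The distance is $C$-Lipschitz in $U$ on $\mathcal E$, and a net of fixed radius has $e^{O(p)}$ points. This proves the claim, and the first two assertions follow for any points $\tilde Z_i$ as stated.

Choose $U'$ in the net (6) nearest to $U$. Round each coordinate of $(U-U')^TX_i/(\delta b)$ toward zero, obtaining $j_i\in\mathbb Z^k$. Put $\tilde Z_i=U'^TX_i+\delta bj_i$. On $\mathcal E$,
$$\textstyle\sum_i\|j_i\|_1\le\sum_i\|j_i\|^2\le C\delta^2n.$$
The number of such arrays is at most $e^{C\delta n}(\sum_{m\in\mathbb Z}e^{-|m|/\delta})^{kn}=e^{o(n)}$.

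At most $Cn^{1-c_0}$ histogram boxes are occupied. To see this, count all boxes within radius $n^{c_0}$, and note that at most $Cn^{1-2c_0}$ points lie outside. Every occupied box lies within radius $C\sqrt n$. Hence $f^\circ$ belongs to a deterministic family of $e^{o(n)}$ densities.

For fixed $U'$, a fixed array $(j_i)$ and a fixed member $f^\circ$ of this family,
$$\mathbb E\prod_i\frac{f^\circ(U'^TX_i+\delta bj_i,Y_i)}{f_{U'}(U'^TX_i,Y_i)}\le1.$$
Markov's inequality and a union bound give, with probability tending to one and for all $U$,
$$-H(f^\circ)\le n^{-1}\textstyle\sum_i\log f_{U'}(U'^TX_i,Y_i)+R_n+o(1).$$
For fixed $\tau>0$, the function $\log(f_{U'}+\tau)$ is Lipschitz. The average is therefore at most
$$\int f_{U'}\log(f_{U'}+\tau)+o(1)\le-H(f_{U'})+\sqrt\tau\int\sqrt{f_{U'}}+o(1).$$
The last integral is bounded by (A.1), and $\tau$ is arbitrary. Finally, $H(f_U)\le H(f_{U'})+o(1)$ by Lemma 7. ∎

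The next inequality limits the gain from unequal weights.

**Lemma 11.** *Let $M(r)=\int_{[0,\infty)}e^{-rs}\,\nu(ds)$ satisfy $M(r)\le r^{-1/2}$ for $0<r\le1$. If $r$ is a positive random variable with $\mathbb Er\le1$, then $\mathbb EM(r)\le\mathbb E(1/r)$.*

*Proof.* Put $\beta=-M'(1)$ and $t=\max(\frac12,1-\beta)$. It suffices to prove
$$M(r)\le1/r+t(r-1),\qquad r>0. \tag{7}$$

Suppose $r\le1$. If $t=\frac12$, use $r^{-1/2}\le(1+1/r)/2\le1/r+(r-1)/2$. Otherwise, the inequality $x^2\le e^{3x/4}$ for $x\ge0$ gives
$$M''(r)\le r^{-2}M(r/4)\le2r^{-3}.$$
Thus $1/r-M(r)$ is convex on $(0,1]$, and its tangent at $1$ gives (7).

If $r\ge2$, then $M(r)\le1\le1/r+(r-1)/2$.

Finally, let $r=1+x$ with $0<x<1$, and put $a=x^2/(1+x)<1$. For $s\ge0$,
$$e^{-xs}-1+xs\le\frac{(xs)^2}{\max(2,1+xs)}\le a\,\frac{s+s^2}2\le a(e^{3s/4}-1).$$
The middle inequality is immediate when $xs\le1$, and otherwise reduces to $(s-1)(xs-1)\ge0$. The last follows from the cubic Taylor polynomial, since $32-28s+9s^2>0$. Multiply by $e^{-s}$ and integrate:
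$$M(r)\le(1-a)M(1)+aM(1/4)-x\beta\le1+a-x\beta=1/r+x(1-\beta).$$
This proves (7). ∎

Fix a sample in the event of Lemma 10. Group the cells into *cubes* of side $\ell\to0$, where $\ell$ is of larger order than both $b$ and the $W_1$ bound in that lemma. Let $Q^\circ$ be the cube containing $Z^\circ$. Given $(Z^\circ,Y^\circ)$, let $Z^*$ be uniform on $Q^\circ$.

Let $Y_j'$ be uniform on the interval containing $Y_j$, and define
$$L^\circ=n^{-1}\textstyle\sum_{i,j}w_{ij}\,\mathbb E(Y_j'-\bar y_i)^2 .$$
Then $\sqrt{L^\circ}\le\sqrt{L_n(U)}+\Delta$. Call a function $\varphi\ge0$ *$\lambda$-admissible* if $\int e^{-\lambda(y-m)^2}\varphi(y)\,dy\le1$ for all $m$. This is the constraint in the dual rate–distortion problem [1, 3].

**Lemma 12.** *Uniformly over $\lambda>0$ and $\lambda$-admissible functions $\varphi_Q$, one for each cube,*
$$\lambda L^\circ\ge H(Z^\circ,Y^\circ)-H(Z^*)+\mathbb E\log\varphi_{Q^\circ}(Y^\circ)-\chi-o(1).$$

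*Proof.* Index the occupied cells by $s,t$, with centres $z_s$ and masses $\pi_s$. There is a sequence $\alpha\to1$, $\alpha>1$, such that whenever $\|x-x'\|\le C\delta b$,
$$K^-(x'):=\frac{\kappa(\alpha x'/b)}{\alpha b^k}\le\frac{\kappa(x/b)}{b^k}\le\frac{\alpha\,\kappa(x'/(\alpha b))}{b^k}=:K^+(x').$$
This follows from monotonicity when $\|x'\|\ge\sqrt\delta\,b$, and from continuity at zero otherwise.

Put $K_{st}=K^-(z_s-z_t)$. Let $\nu_s$ be the infimum of $\sum_t\pi_tK^+(z-z_t)$ over $z$ in cell $s$. If $\tilde Z_i,\tilde Z_j$ lie in cells $s,t$, then
$$w_{ij}\ge K_{st}/(n\nu_s). \tag{8}$$
Since $(\delta b)^k\sum_s\nu_s\le\alpha^{k+1}$, Gibbs' inequality gives
$$\textstyle\sum_s\pi_s\log\nu_s\le-H(Z^\circ)+o(1). \tag{9}$$

Within each cube $Q$, choose $a_s>0$ such that $a_s\sum_{t\in Q}K_{st}a_t=\pi_s$. This is a symmetric Sinkhorn scaling [14]. It exists because $\frac12\sum K_{st}a_sa_t-\sum\pi_s\log a_s$ attains its minimum when the diagonal is positive. For $s,t\in Q$, put
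$$\Gamma_{st}=\frac{a_sK_{st}a_t}{\pi_s},\qquad u_s=\frac{a_s}{\pi_s},\qquad r_{st}=\frac1{\nu_su_su_t}.$$
The matrix $\Gamma$ is stochastic and preserves $\pi$. Also $\Gamma_{st}r_{st}=\pi_tK_{st}/\nu_s$, so (8) gives $\sum_t\Gamma_{st}r_{st}\le1$.

We next bound $\sum_{s\in Q}a_s$. There is a continuous positive definite function $0\le\kappa_0\le\kappa$ with integral $e^{-\chi}$. Under (K.2), take $\kappa$ itself. In general, write $\kappa$ as a mixture of indicators of balls. Replace each by the self-convolution of the indicator of the ball of half the radius, normalized to equal one at zero.

Let $K_0\le K^-$ be the corresponding rescaling of $\kappa_0$, and let $Q^+$ be $Q$ enlarged by $\sqrt{\ell b}$. Cauchy–Schwarz for the positive definite function $K_0$ gives
$$\Big(\sum_{s\in Q}a_s\int_{Q^+}K_0(z_s-z)\,dz\Big)^2\le\pi(Q)\,|Q^+|\int K_0 .$$
Hence $(\sum_{s\in Q}a_s)^2\le(1+o(1))e^\chi\ell^k\pi(Q)$. Applying Jensen's inequality in each cube, and using $\pi\Gamma=\pi$, we obtain
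$$\sum_s\pi_s\{\log u_s+\log(\Gamma u)_s\}\le2\sum_Q\pi(Q)\log\frac{\sum_{s\in Q}a_s}{\pi(Q)}\le H(Z^*)+\chi+o(1). \tag{10}$$

Let $f_t$ be the density of $Y^\circ$ given cell $t\subset Q$, and put $d_t=\int f_t\log(f_t/\varphi_Q)$. We may assume that every $d_t$ is finite. For fixed $m$, define
$$M(r)=\int e^{-\lambda r(y-m)^2}\varphi_Q(y)\,dy.$$
For $r\le1$, average the admissibility condition over centres drawn from $N(m,(1/r-1)/(2\lambda))$. This gives $M(r)\le r^{-1/2}$. Gibbs' inequality, Jensen's inequality and Lemma 11 now yield
$$\begin{aligned}\sum_t\Gamma_{st}\Big\{\lambda r_{st}\int(y-m)^2f_t(y)\,dy+d_t\Big\}&\ge-\sum_t\Gamma_{st}\log M(r_{st})\\&\ge-\log\sum_t\frac{\Gamma_{st}}{r_{st}}=-\log\{\nu_su_s(\Gamma u)_s\}.\end{aligned}$$
Take $m=\bar y_i$, let $s$ be the cell of $\tilde Z_i$, and average over $i$. By (8)–(10) and $\pi\Gamma=\pi$,
$$\lambda L^\circ+\textstyle\sum_t\pi_td_t\ge H(Z^\circ)-H(Z^*)-\chi-o(1).$$
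Finally, $\sum_t\pi_td_t=-H(Y^\circ\mid Z^\circ)-\mathbb E\log\varphi_{Q^\circ}(Y^\circ)$. ∎

*Proof of Theorem 2(a).* By passing to subsequences, assume $R_n\to R\in[0,\infty]$. If $R=0$, use Lemma 9 and $D\le L$, $L\ge c$.

If $R=\infty$, take $\varphi_Q=\sqrt{\lambda/\pi}$ and $\lambda=1/(2L^\circ)$ in Lemma 12. Lemma 7 gives $H(Z^*)\le H(Z)+o(1)$. With Lemma 10, this yields
$$\tfrac12\log(2\pi eL^\circ)\ge H(Y\mid Z)-R_n-\chi-o(1).$$
Theorem 1(a) and $\Delta=o(e^{-R_n})$ complete this case.

Let $0<R<\infty$, and let $f_Q$ be the density of $Y^\circ$ given $Q^\circ=Q$. Choose a probability measure $q_Q$ on the convex hull of its compact support to minimize
$$-\int f_Q\log\Xi_Q,\qquad\Xi_Q(y)=\int e^{-\lambda(y-m)^2}q_Q(dm).$$
Differentiating toward point masses shows that $\varphi_Q=f_Q/\Xi_Q$ satisfies the admissibility inequality for $m$ in the hull, and hence for all $m$. Put $F=-\mathbb E\log\Xi_{Q^\circ}(Y^\circ)$. Lemmas 12, 10 and 7 give
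$$\lambda L^\circ\ge F+H(Z^\circ,Y^\circ)-H(Z^*,Y^\circ)-\chi-o(1)\ge F-R',$$
where $R'=R_n+\chi+o(1)$ does not depend on $\lambda$.

Let $D^\circ$ be the distortion–rate function of $Y^\circ$ given $Q^\circ$. For the channel $e^{-\lambda(y-m)^2}q_Q(dm)/\Xi_Q(y)$, the information plus $\lambda$ times the distortion is at most $F$. Therefore
$$R'+\lambda L^\circ\ge\inf_{t\ge0}\{t+\lambda D^\circ(t)\}\qquad\text{for all }\lambda>0.$$
Choose $-1/\lambda$ to be a subgradient of the convex function $D^\circ$ at $R'$, or let $\lambda\to\infty$ if that subgradient is zero. We obtain $L^\circ\ge D^\circ(R')$.

Couple $(Z,Y)$ and $(Z^\circ,Y^\circ)$ optimally for $W_1$. Bounded fourth moments give $\mathbb E(Y-Y^\circ)^2=o(1)$. Let $T\in\mathbb Z^k$ be the difference between their cube indices. Since $\mathbb E\|Z-Z^\circ\|=o(\ell)$, and $Z$ is tight with bounded density, $\mathbb E\|T\|=o(1)$. Hence $H(T)=o(1)$.

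The pair $(Z,T)$ determines $Q^\circ$. Any $\hat Y$ generated from $(Q^\circ,Y^\circ)$ therefore satisfies
$$I(Y;\hat Y\mid Z)\le H(T)+I(Y;\hat Y\mid Z,T)\le H(T)+I(Y^\circ;\hat Y\mid Q^\circ).$$
It follows that $D(U,R'+o(1))\le D^\circ(R')+o(1)\le L_n(U)+o(1)$. By convexity, $D(U,\cdot)$ is uniformly Lipschitz away from zero. Since $D(U,R_n+\chi)\ge c$, the result follows. ∎

### 6.3 The construction

We encode the responses in the fractional parts of $\|U^TX_i\|^2/\Lambda$, for a period $\Lambda$ slightly larger than $b$. The following van der Corput estimate (compare [15, Chapter VIII]) makes these phases nearly uniform and nearly pairwise independent across reductions.

**Lemma 13.** *Let $A\ne0$ be symmetric, and let $a$ be a test function as in (A.3). Then*
$$|\mathbb E\,a(X,Y)e^{iX^TAX}|\le C\|A\|_{\rm op}^{-1/2}\Big(\|a\|_{L^2}+\sup_{\|v\|=1}\|\partial_va\|_{L^2}\Big).$$

*Proof.* Let $v$ be a unit eigenvector whose eigenvalue $\alpha$ has maximal modulus. For $x=tv+x_\perp$, put $\varphi(x)=e^{ix_\perp^TAx_\perp}\int_0^te^{i\alpha s^2}ds$. Then $\partial_v\varphi=e^{ix^TAx}$, and boundedness of the Fresnel integral gives $|\varphi|\le C|\alpha|^{-1/2}$. Apply (A.3) to $a\varphi$. ∎

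By passing to subsequences, assume $R_n\to R\in[0,\infty]$. The case $R=0$ of Theorem 2(b) follows from Lemma 9 and Theorem 1(a), so let $R>0$. By (A.1) and (A.2), we may also assume $f_{U_n}\to f$ in $L^1$, where $f$ and its $z$-marginal are Lipschitz densities.

Call a pair of smooth conditional densities $\rho(\xi\mid z,y)$ and $q(t\mid z)$ *regular* if:

- $\rho$ vanishes for $|\xi|\ge C$ and has bounded derivatives of each order;
- $q$ is positive, equals $c/(1+t^2)$ for $|t|\ge C$, and does not depend on $z$ for $\|z\|\ge C$.

**Lemma 14.** *For each $\zeta>0$ there are a fixed regular pair, $\zeta'>0$, and numbers $\sigma=\sigma_n\asymp e^{-R_n}$, with $\sigma=1$ if $R<\infty$, such that the following holds. For large $n$ and all $\|U-U_n\|\le2\delta$, a variable $\xi\sim\rho(\cdot\mid Z,Y)$ satisfies*
$$\sigma^2\mathbb E\xi^2\le(1+\zeta)D(U_n,R_n),\qquad \mathbb E\log\frac{\rho(\xi\mid Z,Y)}{\sigma q(Y+\sigma\xi\mid Z)}\le R_n-\zeta'.$$

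*Proof.* For a fixed regular pair, the conditional expectations involved are continuous in $(z,y,\sigma)$ and grow at most logarithmically, apart from the term $-\log\sigma$. We may thus compute them under $f$, with error $o(1)$. Below, $\rho_0$ denotes a smooth compactly supported density, and $q_0$ is the standard Cauchy density.

*Case $R<\infty$.* By convexity, lowering the rate by a small fixed amount changes $D(U_n,R_n)$ arbitrarily little. Transfer a near optimal channel to $f$ by a maximal coupling, and output zero when the coupling fails. The information increases by at most the entropy of the failure indicator, and the distortion increases by $o(1)$. We obtain a channel for $f$ with information below $R$ and distortion at most $\liminf D(U_n,R_n)$ plus an arbitrarily small amount.

Quantize its output to finitely many values $t_j$. Let $\alpha_j(z,y)$ and $\beta_j(z)$ be their probabilities given $(z,y)$ and given $z$. The information is $\mathbb E\sum_j\alpha_j\log(\alpha_j/\beta_j)$. Mixing both vectors slightly with the uniform vector does not increase this expression, and it bounds their entries away from zero. By bounded convergence, we may then replace them by smooth positive probability vectors that are constant outside compact sets.

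Take $\rho_0$ concentrated near zero, and a smooth compactly supported cutoff $0\le\varphi\le1$. Put
$$\rho(\xi\mid z,y)=\varphi(y)\sum_j\alpha_j(z,y)\rho_0(y+\xi-t_j)+(1-\varphi(y))\rho_0(\xi),$$
$$q(t\mid z)=(1-\tau)\sum_j\beta_j(z)\rho_0(t-t_j)+\tau q_0(t).$$
By convexity of divergence, the additional rate is at most
$$-\log(1-\tau)+C_\tau\,\mathbb E\{(1-\varphi(Y))\log(2+|Y|)\}.$$
Choose $\tau$ small, and then $\varphi=1$ on a long interval. Each of these steps increases the rate and the distortion by an arbitrarily small amount.

*Case $R=\infty$.* Fix $a>0$. Choose $\rho=\rho_0$ with second moment at most one and entropy at least $\frac12\log(2\pi e)-a$.

Take smooth compactly supported $f_j\ge0$ converging to $f$ in $L^1$. Normalize $f_j(z,t)+\rho_0(t)/j$ to a conditional density $q_j(t\mid z)$. Along a subsequence, $q_j\to f(t\mid z)$ almost everywhere under $f$. For small $\tau$ and large $j$, the reverse Fatou lemma shows that $q=(1-\tau)q_j+\tau q_0$ satisfies
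$$-\mathbb E\log q(Y\mid Z)\le H(Y\mid Z)+a$$
under $f$. By Lemma 7, the conditional entropies under $f_{U_n}$ converge to that under $f$.

Put $\sigma^2=N(U_n)e^{-2R_n+8a}$. The rate is then at most $R_n-2a+o(1)$. By Theorem 1(a), the distortion is at most $e^{8a}D(U_n,R_n)$. Take $a$ small. ∎

*Proof of Theorem 2(b).* There are five steps. Fix $\zeta>0$ and the objects of Lemma 14, on which constants may now depend. Put
$$\Lambda=\frac b{\sigma\delta}=b^{1-o(1)},\qquad\tau_0=\frac b{\delta^2},\qquad d=k(p-k).$$

*Step 1: The codebook.* Let $V_n$ be an orthonormal basis of $\operatorname{span}\{U_n\}^\perp$. For $A\in\mathbb R^{(p-k)\times k}$ with $\|A\|\le\delta$, put
$$U(A)=U_n(I-A^TA)^{1/2}+V_nA.$$
Then $\|U(A)-U_n\|\le2\delta$. We can recover $A$ from $P=P_{U(A)}$ as $A=V_n^TPU_n(U_n^TPU_n)^{-1/2}$. Consequently,
$$\|U(A)-U(A')\|\le C\|A-A'\|,\qquad\|P_{U(A)}-P_{U(A')}\|_{\rm op}\ge c\|A-A'\|.$$
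Let $\mathcal C$ be the image of a maximal $\tau_0$-separated set of such matrices $A$. Volume comparison gives
$$|\mathcal C|\ge(\delta/\tau_0)^d=e^{nR_n-o(n)}.$$
We measure distances between codewords by $\|A-A'\|$. For $\tau\ge\tau_0$, each codeword has at most $(3\tau/\tau_0)^d$ neighbours within distance $\tau$.

*Step 2: A tilted law.* Let $F(z,\cdot)$ be the distribution function of $q(\cdot\mid z)$. Let $G(z,\cdot)$ be its inverse, extended with period one. Regularity of $q$ implies
$$G(z,\theta)=-\cot\{\pi T(z,\theta)\},$$
where $T$ is smooth with bounded derivatives and $T(z,\theta+1)=T(z,\theta)+1$. Indeed, $u\mapsto F(z,-\cot\pi u)$ has derivative in $[c,C]$. It is affine with the same slope near both ends of $[0,1]$, and it is independent of $z$ for large $\|z\|$.

Define
$$\psi(z,y,\theta)=\frac{\rho((G(z,\theta)-y)/\sigma\mid z,y)}{\sigma\,q(G(z,\theta)\mid z)},$$
with value zero at integer $\theta$. This is the density of $\theta=F(z,y+\sigma\xi)$ on $[0,1]$. In particular,
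$$\int_0^1\psi\,d\theta=1,\qquad\sup_\theta\psi+\int_0^1|\partial_\theta\psi|\,d\theta\le\frac{C(1+y^2)}\sigma. \tag{11}$$
Its support lies within $C\sigma$ of $F(z,y)$ modulo one, and $|G|\le|y|+C$ there.

Call a smooth function $a(z,y,\theta)$ *tame* if it has period one in $\theta$ and each derivative, including that of order zero, is $O(\sigma^{-C}(1+\|z\|+|y|)^C)$ for some $C$. The function $\psi$ is tame, as is its product with any polynomial in $z$, $y$ and $(G-y)/\sigma$.

Put $\theta_U=X^TP_UX/\Lambda$. Expand a tame function in a Fourier series, and apply Lemma 13 to each nonzero frequency. This gives
$$\mathbb E\,a(Z,Y,\theta_U)=\mathbb E\int_0^1a(Z,Y,\theta)\,d\theta+O(\sigma^{-C}\Lambda^{1/2}). \tag{12}$$
Write $\psi_U=\psi(Z,Y,\theta_U)$. Then $|\mathbb E\psi_U-1|\le b^{1/5}$ for large $n$.

Let $\tilde{\mathbb P}$ make the observations i.i.d., each with density $\psi_U/\mathbb E\psi_U$ relative to its original law. Set $\hat Y=G(Z,\theta_U)$ and $\xi=(\hat Y-Y)/\sigma$. Under $\tilde{\mathbb P}$, the variable $\xi$ is bounded. By (12), the moments of $(Z,Y,\xi)$ agree up to $o(1)$ with those in Lemma 14.

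*Step 3: The criterion under the tilted law.* Put $\Omega_i=(1+\|Z_i\|^2)(1+\hat Y_i^2)$. The identity
$$(\cot x-\cot y)^2=\sin^2(x-y)(1+\cot^2x)(1+\cot^2y)$$
gives $(\hat Y_i-\hat Y_j)^2\le C\Lambda^{-2}\|Z_i-Z_j\|^2\Omega_i\Omega_j$. By Cauchy–Schwarz and Lemma 8(a),
$$L_n(U;\hat Y)\le\frac C{n\Lambda^2}\Big(\sum_{i,j}w_{ij}\Omega_i^2\Big)^{1/2}\Big(\sum_{i,j}w_{ij}\|Z_i-Z_j\|^4\Omega_j^2\Big)^{1/2}\le\frac{Cb^2}{n\Lambda^2}\sum_i\Omega_i^2 .$$
Thus $\tilde{\mathbb E}L_n(U;\hat Y)\le C\sigma^2\delta^2$.

Next, let $\tilde f$ be the tilted density of $Z$. Take a unit vector $u\in\mathbb R^k$ and a smooth compactly supported $\varphi$ with $|\varphi|\le1$. Apply (A.3) to $\psi_U\varphi(Z)$ in the direction $Uu$:
$$|\tilde{\mathbb E}\,\partial_u\varphi(Z)|\le C\sigma^{-C}+\frac C\Lambda\,\mathbb E\{\|Z\|\,|\partial_\theta\psi(Z,Y,\theta_U)|\}\le\frac{C\delta}b .$$
For the last inequality, apply (12) to the tame majorant $(1+\|z\|^2)\{1+(\partial_\theta\psi)^2\}^{1/2}$, and use (11).

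It follows that $\|\tilde f-\kappa_b*\tilde f\|_1\le C\delta$, where $\kappa_b=b^{-k}\kappa(\cdot/b)$. Averaging the slice second moment of $\xi$ against $\kappa_b*\tilde f$ gives exactly $\tilde{\mathbb E}\xi^2$. Averaging against $\tilde f$ changes this by $O(\delta)$. Lemma 8(c) therefore gives $\tilde{\mathbb E}L_n(U;\xi)\le\tilde{\mathbb E}\xi^2+o(1)$.

Let $M=b^{-1/40}$. By (5), $L_n(U;Y-Y^{[M]})$ has tilted mean $O(M^{-2})=o(\sigma^2)$. Since $Y=\hat Y-\sigma\xi$ and $D(U_n,R_n)\asymp\sigma^2$, the triangle inequality for the seminorm yields
$$\tilde{\mathbb E}L_n(U;Y^{[M]})\le(1+\zeta+o(1))D(U_n,R_n). \tag{13}$$

Put $\Psi_U=\prod_i\psi_U(X_i,Y_i)$. For fixed $t>0$, the function $\psi\log(t+\psi)$ is tame and is at most $\psi\log\psi+t$. Lemma 14 and (12) give
$$\tilde{\mathbb E}\log(t+\psi_U)\le R_n-\zeta'+t+o(1).$$
By (11), the corresponding variance is $O(\log^2n)$. Take $t=\zeta'/4$ and $s_n=(1+2\zeta)D(U_n,R_n)$. Chebyshev's inequality, together with Markov's inequality in (13), shows that
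$$E_U=\{L_n(U;Y^{[M]})\le s_n,\ \ \Psi_U\le e^{n(R_n-\zeta'/2)}\}\quad\text{satisfies}\quad\tilde{\mathbb P}(E_U)\ge c. \tag{14}$$

*Step 4: Pairs of codewords.* Let $U\ne U'$ be at distance $\tau$. Expand $\psi_U\psi_{U'}$ in frequencies $(m,m')$. If $m+m'\ne0$, then $\|mP_U+m'P_{U'}\|_{\rm op}\ge\frac12$, because the trace has modulus at least $k$ and the rank is at most $2k$. If $m'=-m\ne0$, the norm is at least $c\tau$. Lemma 13 gives
$$\mathbb E\psi_U\psi_{U'}\le1+C\sigma^{-C}(\Lambda/\tau)^{1/2}. \tag{15}$$
For $\tau>\Lambda^{1/2}$, this is at most $1+b^{1/5}$.

Call the remaining codewords *near* $U$. There are at most $(3\Lambda^{1/2}/\tau_0)^d\le e^{nR_n(1/2+o(1))}$ of them. We claim that
$$\sum_{U'\ne U\text{ near }U}(\mathbb E\psi_U\psi_{U'})^n\le|\mathcal C|. \tag{16}$$
If $R<\infty$, then $\sigma=1$ and (15) is at most $1+C\sqrt\delta$. This proves (16).

Let $R=\infty$, and write $Z'=U'^TX$ and $\vartheta=\theta_{U'}-\theta_U$. The frequencies with $m+m'\ne0$ contribute $o(1)$. By (11) and the support of $\psi$, the others sum to
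$$\mathbb E\int_0^1\psi(Z,Y,t)\psi(Z',Y,t+\vartheta)\,dt\le\frac C\sigma\,\mathbb E\big[(1+Y^2)1\{\operatorname{dist}(\vartheta,\mathbb Z)\le C(\sigma+\|Z-Z'\|)\}\big].$$
The event $\|Z-Z'\|>\sigma$ contributes at most $C\tau/\sigma^2=o(1)$. On its complement, the indicator is at most $C\sigma$ times the Fejér kernel of order $\lfloor c/\sigma\rfloor$, evaluated at $\vartheta$. Lemma 13 now gives
$$\mathbb E\psi_U\psi_{U'}\le C+C\sum_{1\le m\le c/\sigma}\Big(\frac\Lambda{m\tau}\Big)^{1/2}\le C+Ce^{R_n}\Big(\frac{\delta\tau_0}\tau\Big)^{1/2}.$$
Group the codewords according to $2^j\le\tau/\tau_0<2^{j+1}$. The left side of (16) is at most
$$(2C)^ne^{nR_n(1/2+o(1))}+\sum_{j\ge0}2^{(j+3)d}\big(2Ce^{R_n}\delta^{1/2}2^{-j/2}\big)^n .$$
Since $R_n\to\infty$, $d=o(n)$ and $\delta\to0$, this is eventually at most $e^{nR_n-n}$. Thus (16) holds.

*Step 5: Second moment and concentration.* We combine these two tools as in [8]. Put $\Sigma_n=\sum_{U\in\mathcal C}\Psi_U1_{E_U}$. By (14),
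$$\mathbb E\Sigma_n\ge c|\mathcal C|e^{-2nb^{1/5}}.$$
On $E_U$ we have $\Psi_U\le|\mathcal C|$ for large $n$, which controls the diagonal terms of $\mathbb E\Sigma_n^2$. Step 4 controls the other terms, so
$$\mathbb E\Sigma_n^2\le3|\mathcal C|^2e^{nb^{1/5}}.$$
For $S_n=\min_{U\in\mathcal C}L_n(U;Y^{[M]})$, Cauchy–Schwarz gives
$$\mathbb P(S_n\le s_n)\ge\mathbb P(\Sigma_n>0)\ge ce^{-5nb^{1/5}}.$$

Changing one observation changes $S_n$ by at most $CM^2/n$, and $nb^{1/5}\to\infty$. The lower tail in McDiarmid's inequality therefore forces $\mathbb ES_n\le s_n+CM^2b^{1/10}$. The upper tail then gives
$$S_n\le s_n+C'b^{1/20}=s_n+o(\sigma^2)$$
with probability tending to one.

Finally, (5) gives $\sup_UL_n(U;Y-Y^{[M]})=O_P(M^{-2})=o_P(\sigma^2)$. Hence
$$\min_{U\in\mathcal C}L_n(U)\le(1+2\zeta+o_P(1))D(U_n,R_n).$$
Since $\zeta>0$ is arbitrary, the proof is complete. ∎
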